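# Optimal Model Averaging for Partially Linear Models over a Continuum of Bandwidths: Sharp Kernel-Dependent Exponents

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** We study Mallows-type averaging of kernel-based partially linear models with arbitrarily many, possibly data-driven, bandwidths in a polynomial range. The errors are independent and heteroscedastic, with bounded fourth moments and locally nondegenerate variances. The means and linear covariates are of at most logarithmic size, and the linear components are well conditioned. Suppose that the number of covariates is fixed and that the kernel is nonnegative and monotone with smoothness $\nu$, such as $(1-u^2)_+^\nu$. We prove asymptotic optimality whenever the oracle risk exceeds $n^{1/(\nu+3)}$ by a suitable power of $\log n$, wherever the nonparametric design points lie. The exponent falls to $1/(2\nu+3)$ for designs with a doubling property, and a power of $\log n$ suffices for the Gaussian kernel. In the worst case, no estimator can lower either exponent. Unknown variances are covered when the leverages vanish at a polylogarithmic rate.

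**Keywords:** Asymptotic optimality; Bandwidth selection; Heteroscedasticity; Lower bound; Model averaging; Partially linear model

## 1 Introduction

Partially linear models (PLMs) keep interpretable coefficients for some covariates and leave the effect of the others unspecified (Engle et al., 1986; Speckman, 1988). Fitting one by kernel smoothing requires three choices: which covariates to use, which of them to treat nonparametrically, and how much to smooth. Model averaging handles such choices by weighting the competing fits. Its usual justification is asymptotic optimality, meaning that the loss of the fitted average is asymptotically that of the best average. See Hansen (2007), Wan et al. (2010) and Liu & Okui (2013) for linear models.

Zhang & Wang (2019) proved this property for Mallows averaging of heteroscedastic PLMs, and Zhu et al. (2019) treated varying coefficients. Let $S_n$ be the number of candidates, $R_{n,s}$ their total squared-error risks, and $\xi_n$ the risk of the best average, which we call the oracle risk. With $4G$ error moments, the key condition of Zhang & Wang (2019) is

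$$S_n\xi_n^{-2G}\sum\nolimits_{s=1}^{S_n}R_{n,s}^G\to0. \tag{1}$$

If a single candidate has risk of order $n$, then (1) forces $\xi_n/n^{1/2}\to\infty$. Yet a correctly specified candidate with a univariate Lipschitz component and a suitable bandwidth has risk $O(n^{1/3})$. Condition (1) therefore excludes candidate sets that contain both a good and a poor model. Their theorems also take the bandwidths to be nonrandom, although their implementation selects them by generalized cross-validation.

Later work has relaxed (1) by counting candidates. For least squares fits, $S_n^2=o(\xi_n)$ suffices (Zhang, 2021; Peng, 2025). The strongest general result we know is due to Peng (2026), who sharpened Bellec (2018). For affine estimators and i.i.d. sub-Gaussian errors of known variance, he bounded the excess loss by order $S_n$. For $S_n>n^{1/2}$ and bounded signals, he obtained order $\{n\log(eS_n/n^{1/2})\}^{1/2}$. These rates are minimax over general affine families, so the barrier $n^{1/2}$ remains for large candidate sets unless their structure is used.

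Structure has been used for nested projections (Peng et al., 2025). It has also been used for ordered smoothers, with the best single smoother as the benchmark (Kneip, 1994; Bellec & Yang, 2020). Kernel smoothers belong to neither class, since in general they are not symmetric and do not commute. For kernels, Härdle & Marron (1985) studied the selection of one bandwidth, and Rigollet & Tsybakov (2007) aggregated density estimators by sample splitting.

In this paper we show that, for kernel-based PLMs, the barrier is lower and is set by the smoothness of the kernel. The candidates may include every subset of the linear covariates and every bandwidth in $[n^{-A},n^A]$. Under Conditions (D.1)–(D.3) below and with a fixed number of covariates, $\xi_n$ need only exceed the entry of Table 1 by a power of $\log n$. No smoothness of the regression function is assumed. We also prove that the exponents $1/(\nu+3)$ and $1/(2\nu+3)$ are best possible in the worst case, for every estimator.

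Table 1: Threshold for the oracle risk, up to logarithmic factors

| Kernel | Any design | Regular design |
|---|---|---|
| Smoothness $\nu\ge0$ | $n^{1/(\nu+3)}$ | $n^{1/(2\nu+3)}$ |
| Epanechnikov ($\nu=1$) | $n^{1/4}$ | $n^{1/5}$ |
| Quartic ($\nu=2$) | $n^{1/5}$ | $n^{1/7}$ |
| Gaussian | $1$ | $1$ |

*Notes:* "Design" refers to the nonparametric covariates, and regularity is defined in (5). The quartic kernel is the one used by Zhang & Wang (2019).

The main difficulty is that a kernel fit is a ratio. On an uneven design it can change abruptly with the bandwidth, even when the kernel is smooth. We show that this can happen at only a limited number of design points. As a result, the whole path of fits lies near a low-dimensional subspace. A second argument turns this approximation into a stochastic bound that needs only four error moments.

Section 2 defines the estimator and states the optimality theorems and the lower bound. Section 3 discusses what remains open. All proofs are in the Appendices.

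## 2 Model Averaging Estimation

### 2.1 Model and estimators

We observe

$$y_i=\mu_i+\epsilon_i,\qquad i=1,\ldots,n, \tag{2}$$

where the $\epsilon_i$ are independent with mean zero and variances $\sigma_i^2$. Put $\Omega=\mathrm{diag}(\sigma_1^2,\ldots,\sigma_n^2)$. The mean vector $\mu$ may come from a PLM with infinitely many linear terms, but no such form is required. The covariates are nonrandom, and they, $\mu$ and the error laws may change with $n$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $|u|$ for the maximum norm on $\mathbb R^q$.

There are $p$ potential linear covariates $x_1,\ldots,x_p\in\mathbb R^n$. There are also $J$ potential sets of nonparametric covariates, which we call blocks. A block is a list $Z_1,\ldots,Z_n\in\mathbb R^q$, padded with zeros if it has fewer than $q$ coordinates. The dimension $q$ is fixed, whereas $1\le p,J\le n$ may grow.

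A candidate $s$ consists of a block, a bandwidth $h\in[n^{-A},n^A]$ with $A$ fixed, and a submatrix $X_{(s)}$ of $(x_1,\ldots,x_p)$. Its kernel smoother $K_{(s)}$ has entries

$$K_{(s),ij}=\frac{k\{(Z_i-Z_j)/h\}}{\sum_{l=1}^n k\{(Z_i-Z_l)/h\}}.$$

Let $\widetilde X_{(s)}=(I-K_{(s)})X_{(s)}$, and let $\widetilde P_{(s)}$ be the orthogonal projection onto its column space. Speckman's (1988) estimator of $\mu$ is $P_{(s)}y$, where

$$P_{(s)}=K_{(s)}+G_{(s)},\qquad G_{(s)}=\widetilde P_{(s)}(I-K_{(s)}).$$

Let $\mathcal S$ be any nonrandom set of candidates, finite or not. Let $\mathcal W$ be the set of finitely supported probability weights on $\mathcal S$. For $w\in\mathcal W$, put $P(w)=\sum_sw_sP_{(s)}$ and define $K(w)$ and $G(w)$ in the same way. The averaging estimator is $\widehat\mu(w)=P(w)y$.

### 2.2 Weight choice criterion and asymptotic optimality

The loss, the risk and the oracle risk are

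$$L_n(w)=\|\widehat\mu(w)-\mu\|^2,\qquad R_n(w)=\mathrm E L_n(w),\qquad \xi_n=\inf_{w\in\mathcal W}R_n(w). \tag{3}$$

When $\Omega$ is known, we use the criterion of Zhang & Wang (2019),

$$C_n(w)=\|y-\widehat\mu(w)\|^2+2\,\mathrm{tr}\{P(w)\Omega\}. \tag{4}$$

We minimize it over a nonempty set $\mathcal W^*\subseteq\mathcal W$ that may depend on the data in any way. The choice $\mathcal W^*=\mathcal W$ averages over all bandwidths. Another choice is the simplex on the candidates whose bandwidths were selected by generalized cross-validation. Throughout, a minimizer means any point of $\mathcal W^*$ at which the criterion is within $1$ of its infimum over $\mathcal W^*$. Let $\widehat w$ be a minimizer of (4).

Below, $c_0$ and $C_0$ are positive constants, and limits are taken as $n\to\infty$.

**Condition (D.1)** *The kernel is fixed, $k(0)=1$, and $t\mapsto k(tu)$ is nonincreasing on $[0,\infty)$ for every $u$. Moreover, $c_0I(|u|\le c_0)\le k(u)\le\exp(1-|u|^2)$.*

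**Condition (D.2)** *For all $i$ and $s\in\mathcal S$, $\mathrm E\epsilon_i^4\le C_0$ and $\sum_jK_{(s),ij}\sigma_j^2\ge c_0$.*

**Condition (D.3)** *All entries of $\mu,x_1,\ldots,x_p$ are at most $C_0\log n$ in absolute value. For all $s\in\mathcal S$, all eigenvalues of $n^{-1}\widetilde X_{(s)}^{\mathrm T}\widetilde X_{(s)}$ are at least $c_0$.*

Condition (D.1) covers the usual nonnegative radial and product kernels after rescaling. Condition (D.2) lets individual variances vanish, provided that their local averages do not. The eigenvalue bound in (D.3) is the usual identifiability condition for the linear component.

For an integer $\nu\ge1$, we say that $k$ has *smoothness* $\nu$ if two properties hold. First, $k(u)=0$ for $|u|>1$. Second, for every $u$, the $(\nu+1)$th distributional derivative of $t\mapsto k(e^{-t}u)$ is a measure on $\mathbb R$ of total variation at most $C_0$. Both $(1-\|u\|^2)_+^\nu$ and $\prod_l(1-u_l^2)_+^\nu$ have smoothness $\nu$. By convention, every kernel satisfying (D.1) has smoothness $0$.

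We call the design *regular* if, for every block, every $i$ and every $h>0$,

$$\#\{j:|Z_i-Z_j|\le3h\}\le C_0(\log n)\sum\nolimits_jk\{(Z_i-Z_j)/h\}. \tag{5}$$

Define $\tau_n=J^2p\,m_n$, where $m_n$ is any applicable one of

$$m_n=\begin{cases}n^{1/(\nu+3)}&\text{if $k$ has smoothness $\nu$},\\ n^{1/(2\nu+3)}&\text{if $k$ has smoothness $\nu$ and the design is regular},\\ 1&\text{if }k(u)=\exp(-\|u\|^2).\end{cases} \tag{6}$$

From now on, $C_q$ is a sufficiently large constant that depends only on $q$.

**Condition (D.4)** $\tau_n(\log n)^{C_q}=o(\xi_n)$.

Condition (D.4) replaces (1). It involves neither the number of candidates nor their individual risks.

**Theorem 1** *Under Conditions (D.1)–(D.4),*

$$\frac{L_n(\widehat w)}{\inf_{w\in\mathcal W^*}L_n(w)}=1+O_p\left[\left\{\frac{\tau_n(\log n)^{C_q}}{\xi_n}\right\}^{1/2}\right]. \tag{7}$$

*In particular, the ratio tends to one in probability.*

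Zhang & Wang (2019) also assume bounded row and column sums of $K_{(s)}$. Under (D.1) this holds for every design; see Lemma 1.

In practice $\Omega$ is unknown. Given a pilot estimator $\widetilde\mu$, the feasible criterion is

$$\widehat C_n(w;\widetilde\mu)=\|y-\widehat\mu(w)\|^2+2\sum\nolimits_iP_{ii}(w)(y_i-\widetilde\mu_i)^2. \tag{8}$$

Zhang & Wang (2019) take the fit of a largest model as the pilot. When the structure is uncertain, that fit need not be accurate. Following their suggestion to use averaged residuals, we also consider an iteration. Start from a pilot $\widetilde\mu^{(0)}$. For $t\ge1$, let $\widetilde w^{(t)}$ minimize $\widehat C_n(\cdot\,;\widetilde\mu^{(t-1)})$ over $\mathcal W^*$, and set $\widetilde\mu^{(t)}=\widehat\mu(\widetilde w^{(t)})$. On a finite simplex, each step is a quadratic program.

Put $\rho_n=p/n+\sup_{s,i}K_{(s),ii}$.

**Condition (D.5)** $J\rho_n(\log n)^{C_q}\to0$.

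For fixed $J$ and $p$, Condition (D.5) asks only that each smoothing window contain polylogarithmically many effective observations. The conditions of Zhang & Wang (2019) force all leverages to be $O(n^{-1/2})$.

**Theorem 2** *Suppose that Conditions (D.1)–(D.4) hold.*

*(a) Let $\widetilde w$ minimize (8), where the pilot satisfies $J\rho_n(\log n)^{C_q}\|\widetilde\mu-\mu\|^2=o_p(\xi_n)$. Then*

$$\frac{L_n(\widetilde w)}{\inf_{w\in\mathcal W^*}L_n(w)}\to1\quad\text{in probability}. \tag{9}$$

*(b) If Condition (D.5) holds and $\|\widetilde\mu^{(0)}-\mu\|=O_p(n)$, then (9) holds for $\widetilde w=\widetilde w^{(t)}$ with any $t\ge\log n$.*

In part (b), the starting value may be zero, any candidate fit, or a misspecified least squares fit. The next result replaces the unobservable Condition (D.4) by an observable one.

**Corollary 1** *Suppose that Conditions (D.1)–(D.3) hold and that $\inf_s\mathrm{tr}(K_{(s)})\ge n^\delta J\tau_n$ for some fixed $\delta>0$. Then Condition (D.4) holds.*

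**Remark 1.** Let $J$ and $p$ be fixed. Suppose that each block is an i.i.d. sample from a density bounded above and away from zero on a cube of dimension $q_s\le q$. By the relative Vapnik–Chervonenkis inequality, with probability tending to one, the count of every cube is within a factor of two of its expectation, up to $O(\log n)$. On this event (5) holds.

Take the quartic kernel and bandwidths with $n^{-1+\delta}\le h^{q_s}\le n^{-1/7-\delta}$. Then $K_{(s),ii}$ is of order $(nh^{q_s})^{-1}$, so (D.5) and the trace condition hold. Given (D.2) and (D.3), the iterated estimator is thus asymptotically optimal with no assumption on $\xi_n$, even if some candidates are correct. For small $\delta$, this range contains the customary bandwidths of order $n^{-1/(4+q_s)}$.

**Remark 2.** If each block is used with at most $H_n$ bandwidths in $\mathcal S$, then $m_n$ may be replaced by $\min(m_n,H_n)$. Indeed, for those bandwidths Lemma 3 holds with $m=H_n$ and zero remainder.

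**Remark 3.** Our assumptions and those of Zhang & Wang (2019) are not nested. They do not impose our kernel shape, entrywise size bound, or lower bounds on eigenvalues and local variances. Also, (1) can hold with a slowly growing $\xi_n$ when every candidate is nearly correct.

### 2.3 Sharpness of the exponents

We now take $q=1$. For $\nu\ge1$ let $k(u)=(1-u^2)^\nu I(|u|<1)$, and for $\nu=0$ let $k(u)=(1-u^2/2)I(|u|<1)$.

**Theorem 3** *Fix an integer $\nu\ge0$, a value $\kappa\in\{\nu,2\nu\}$ and a number $\Gamma>1$. Let the errors be standard normal. Along an infinite sequence of sample sizes, there are designs with $J=p=2$, finite candidate sets, and finite sets $\mathcal M_n$ of mean vectors with the following properties.*

*(a) Uniformly over $\mu\in\mathcal M_n$, Conditions (D.1)–(D.3) and (D.5) hold and $\xi_n\asymp n^{1/(\kappa+3)}$. The design is regular if $\kappa=2\nu$.*

*(b) With the infimum taken over all estimators $\breve\mu$,*

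$$\inf_{\breve\mu}\max_{\mu\in\mathcal M_n}\Pr\Big\{\|\breve\mu-\mu\|^2\ge\Gamma\inf_{w\in\mathcal W}L_n(w)\Big\}\to1. \tag{10}$$

Thus no method is uniformly asymptotically optimal when $\xi_n$ is of the order given in either of the first two lines of (6). This remains so when the error law is known and the estimator need not be an average. For $\nu\ge1$, the theorem also shows that the cost of an irregular design is unavoidable.

## 3 Concluding remarks

Under our conditions and with a fixed number of covariates, we have determined, up to logarithmic factors, the worst-case oracle risk needed for optimal averaging with a kernel of smoothness $\nu$. It depends on the kernel and on the regularity of the design. This gives a reason to prefer smooth kernels when many bandwidths are averaged.

Several questions remain. We have not identified the correct power of $\log n$, and we give no lower bound for the Gaussian kernel. We do not claim that the factor $J^2p$ is optimal. Finally, each candidate has one scalar bandwidth, and a separate bandwidth for each coordinate may lead to different exponents.

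## Appendices

Write $\ell=\log n$, and let $n$ be large. The positive constants $c$ and $C$ may change from line to line. We write $U\lesssim V$ if $U\le W_n\ell^{b}V$, where $b$ depends only on $q$ and $W_n=O_p(1)$ does not depend on indices such as $s$ or $w$. For nonrandom quantities, $W_n$ is a constant. Probabilities of nonmeasurable events are outer probabilities. Conditions (D.1)–(D.3) are in force in A.1–A.3, where we abbreviate $m=m_n$ and $\tau=\tau_n$.

### A.1 Lemmas on kernel smoothers

For a given block, let $K_h$ be the smoother with bandwidth $h$, and put

$$D_i(h)=\sum\nolimits_jk\{(Z_i-Z_j)/h\},\qquad T(h)=\mathrm{tr}(K_h)=\sum\nolimits_i1/D_i(h).$$

Both quantities lie in $[1,n]$, and $D_i$ is nondecreasing. Part (a) of the first lemma is the covering argument of Devroye & Wagner (1980) and Spiegelman & Sacks (1980).

**Lemma 1** *For every design, the following hold.*

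*(a) For $z\in\mathbb R^q$ and $R\ge1$, $\sum_{i:|Z_i-z|\le Rh}1/D_i(h)\le CR^q$. The column sums of $K_h$, and $\|K_h\|$, are at most $C$.*

*(b) For $h<h'$, the $i$th row of $K_{h'}-K_h$ has absolute sum at most $2\log\{D_i(h')/D_i(h)\}$. Moreover,*

$$\|K_{h'}-K_h\|_F^2\le2\{T(h)-T(h')\},\qquad\|K_h\|_F^2\le T(h).$$

*(c) The entrywise supremum $\bar K$ of $K_h$ over $h\in[n^{-A},n^A]$ has row and column sums at most $C\ell$.*

*(d) Every set of bandwidths contains a net of at most $3n^9$ points such that each smoother from the set is within $n^{-4}$, in Frobenius norm, of a smoother from the net.*

*Proof.* (a) Partition the region into at most $CR^q$ cubes of side at most $c_0h$. If a cube contains $N$ observations, each of them has $D_i(h)\ge c_0N$. So each cube contributes at most $1/c_0$. A column sum is therefore at most $\sum_{R\ge1}CR^q\exp\{1-(R-1)^2\}\le C$. The row sums equal one, and the norm bound follows from the Schur test.

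(b) Every kernel value is nondecreasing in $h$. Separating the changes in numerator and denominator bounds the absolute row sum by $2\{1-D_i(h)/D_i(h')\}$, which is at most the stated logarithm. Every entry in row $i$ of $K_h$ and of $K_{h'}$ lies in $[0,1/D_i(h)]$. Multiplying the largest absolute entry by the absolute row sum and summing over $i$ gives both Frobenius bounds.

(c) By (b) and telescoping, the row sums are at most $1+2\ell$. For $h\in[h_0,2h_0]$, we have $K_{h,ij}\le k\{(Z_i-Z_j)/(2h_0)\}/D_i(h_0)$. The sum of this bound over $i$ is at most $C$, as in (a). The bandwidth range is covered by $C\ell$ such intervals.

(d) Divide $[1,n]$ into intervals of length $n^{-8}/2$. Choose one bandwidth for each interval that $T$ meets on the given set, and apply (b). ∎

Put two candidates in the same *class* if they have the same block and the same value $r$ of $\lfloor\log_2\mathrm{tr}(K_{(s)})\rfloor$. There are at most $CJ\ell$ classes. For a class $a$, write $T_a=2^r$ and $w_a=\sum_{s\in a}w_s$. Define

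$$V(w)=\mathrm{tr}\{K(w)\Omega K(w)^{\mathrm T}\},\qquad Q(B)=\epsilon^{\mathrm T}B\epsilon-\mathrm{tr}(B\Omega).$$

**Lemma 2** *Uniformly in $w\in\mathcal W$,*

$$\sum\nolimits_aw_a^2T_a\lesssim V(w), \tag{A.1}$$

$$|Q\{K(w)\}|+|Q\{\mathrm{diag}\,K(w)\}|+|Q\{K(w)^{\mathrm T}K(w)\}|\lesssim JV(w)^{1/2}, \tag{A.2}$$

$$\sum\nolimits_iK_{ii}(w)^2\epsilon_i^2\lesssim J\rho_nV(w). \tag{A.3}$$

*Also, for every nonrandom orthogonal projection $\Pi$,*

$$\sup\nolimits_s\|\Pi K_{(s)}\epsilon\|^2\lesssim J\,\mathrm{rank}(\Pi). \tag{A.4}$$

*Proof.* The smoothers have nonnegative entries, so the cross terms between classes in $V(w)$ are nonnegative. For (A.1), it therefore suffices to prove $T_a\lesssim V(w)$ when $w$ is supported on one class $a$.

Let $h$ be the largest bandwidth in the support, and put $R=(2\ell)^{1/2}$. Tile $\mathbb R^q$ by cubes $E$ of side $Rh$. Let $E^+$ be the union of $E$ and its $3^q-1$ neighbours, and let $N(\cdot)$ count observations. If $Z_i\in E$, row $i$ of $K(w)$ puts mass at most $n\exp(1-R^2)=e/n$ outside $E^+$. By (D.2), $\sum_{j:Z_j\in E^+}K_{ij}(w)\sigma_j^2\ge c_0/2$. The Cauchy–Schwarz inequality gives $\sum_jK_{ij}(w)^2\sigma_j^2\ge c/N(E^+)$. Hence

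$$V(w)\ge c\sum_{E\text{ occupied}}N(E)/N(E^+).$$

Call an occupied cube good if no neighbour has more than twice its count. Each good cube contributes at least $1/(2\cdot3^q)$ to this sum. From any occupied cube, repeated moves to a neighbour with more than twice the count reach a good cube within $\log_2n$ steps. The number of occupied cubes is thus at most $C\ell^qV(w)$. By Lemma 1(a), $T_a\le T(h)\le CR^q\ell^qV(w)$, which proves (A.1).

Next we use the dyadic decomposition of Rademacher and Menshov. Take a net $h_1<\cdots<h_N$ for class $a$. Put $K^0=0$ and $K^l=K_{h_l}$. Let $\mathcal D_a$ be the family of increments $K^{j2^r}-K^{(j-1)2^r}$ with $r\ge0$, $j\ge1$ and $j2^r\le N$. Each $K^l$ is a sum of at most $C\ell$ distinct members of $\mathcal D_a$.

Apply Lemma 1(b) and telescope for each $r$. This shows that $\sum_{\Delta\in\mathcal D_a}\|\Delta\|_F^2\le C\ell T_a$. It also shows that $\sum_\Delta|\Delta|$ has row sums at most $C\ell^2$, where $|\Delta|$ is taken entrywise. Each $|\Delta|$ has column sums at most $C$. So the symmetric matrix $\sum_\Delta\Delta\Delta^{\mathrm T}$ has absolute row sums, and hence norm, at most $C\ell^2$. Therefore, for every matrix $B$,

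$$\sum_{\Delta\in\mathcal D_a}\|\Delta\|_F^2\lesssim T_a,\qquad\sum_{\Delta\in\mathcal D_a}\|B^{\mathrm T}\Delta\|_F^2\lesssim\|B\|_F^2. \tag{A.5}$$

Independence and bounded fourth moments give $\mathrm EQ(B)^2\le C\|B\|_F^2$ and $\mathrm E\|B\epsilon\|^2\le C\|B\|_F^2$. For net smoothers $K$ and $K'$ of classes $a$ and $a'$, the Cauchy–Schwarz inequality gives

$$Q(K)^2\le C\ell\sum_{\Delta\in\mathcal D_a}Q(\Delta)^2,\qquad Q(K^{\mathrm T}K')^2\le C\ell^2\sum_{\Delta\in\mathcal D_a}\sum_{\Delta'\in\mathcal D_{a'}}Q(\Delta^{\mathrm T}\Delta')^2.$$

Bounds of the first form also hold for $Q(\mathrm{diag}\,K)^2$ and $\|\Pi K\epsilon\|^2$. Passing from the net to the whole class changes each form $Q$ by at most $Cn^{-4}(\|\epsilon\|^2+n)$, and $\|\Pi K\epsilon\|$ by at most $n^{-4}\|\epsilon\|$.

It follows from (A.5) that $\mathrm E\sup_{s\in a}\|\Pi K_{(s)}\epsilon\|^2\lesssim\mathrm{rank}(\Pi)$. Summing over classes proves (A.4). Likewise, the variables

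$$Q_a=\sup_{s\in a}\{|Q(K_{(s)})|+|Q(\mathrm{diag}\,K_{(s)})|\},\qquad Q_{aa'}=\sup_{s\in a,\,s'\in a'}|Q(K_{(s)}^{\mathrm T}K_{(s')})|$$

have second moments $\lesssim T_a$. The left side of (A.2) is at most

$$\sum_aw_aQ_a+\sum_{a,a'}w_aw_{a'}Q_{aa'}\le\Big(\sum_aw_a^2T_a\Big)^{1/2}\Big\{\Big(\sum_a\frac{Q_a^2}{T_a}\Big)^{1/2}+\Big(\sum_{a,a'}\frac{Q_{aa'}^2}{T_a}\Big)^{1/2}\Big\}.$$

Markov's inequality and (A.1) now give (A.2).

Finally, put $d_{a,i}=\sup_{s\in a}K_{(s),ii}\le\rho_n$. All diagonal entries are nonincreasing in $h$, so $\sum_id_{a,i}\le2T_a$. Hence $Y_a=(\sum_id_{a,i}^2\epsilon_i^2)^{1/2}$ has $\mathrm EY_a^2\le C\rho_nT_a$. The left side of (A.3) is at most $(\sum_aw_aY_a)^2\le\sum_aw_a^2T_a\sum_aY_a^2/T_a$, and (A.3) follows. ∎

The next lemma is where the smoothness of the kernel enters. Its adaptive partition follows Birman & Solomjak (1967). Siegel & Xu (2024) used local polynomial approximation to control convex hulls of smoothly parameterized dictionaries. Here the path $h\mapsto K_hf$ is not smooth uniformly in the design.

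**Lemma 3** *Fix a block and a vector $f$ with $\|f\|_\infty\le1$. There are a subspace $\mathcal V$ and a vector $e\in[0,2]^n$, with $\dim\mathcal V\lesssim m$ and $\sum_ie_i^4\lesssim m^3$, such that every $h\in[n^{-A},n^A]$ admits a vector $r_h$ with*

$$K_hf-r_h\in\mathcal V,\qquad\|r_h\|\lesssim m,\qquad|r_{h,i}|\le e_i\ \text{ for all }i.$$

*Proof.* **Step 1: smoothness zero.** Here $n=m^3$. The function $S(h)=\sum_i\log D_i(h)$ takes values in $[0,n\ell]$. Divide this range into at most $m+1$ intervals of length at most $n\ell/m$. Choose a representative bandwidth $h'$ for each interval that is attained, and let $\mathcal V$ be spanned by the vectors $K_{h'}f$.

For $h$ with representative $h'$, put $r_h=(K_h-K_{h'})f$. Then $|r_{h,i}|\le2$. By Lemma 1(b) and monotonicity, $\|r_h\|^2\le4|S(h)-S(h')|\le4\ell m^2$. Take $e_i=2$.

**Step 2: approximation of a ratio.** For the other cases, put $t=\log h$ and

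$$\phi_{ij}(t)=k\{e^{-t}(Z_i-Z_j)\},\qquad N_i=\sum\nolimits_j\phi_{ij}f_j,\qquad D_i=\sum\nolimits_j\phi_{ij},$$

all regarded as functions of $t$. Let $I=[t_1-\delta,t_1]$ and $I^*=[t_1-16r^2\delta,t_1]$, where $r\ge1$ is an integer. Suppose that the $\phi_{ij}$ have polynomial approximations of degree at most $r$ on $I^*$ whose uniform errors sum over $j$ to at most $\eta_iD_i(t_1)$. We claim that some polynomial $\pi_i$ of degree at most $Cr\ell$ satisfies

$$\sup_I|N_i/D_i-\pi_i|\le\min(1,16\eta_i)+1/n. \tag{A.6}$$

If $\eta_i>1/16$, take $\pi_i=0$. Otherwise, drop the index $i$ and rescale so that $D(t_1)=1$. Then $|N|\le D\le1$ on $I^*$. There are polynomials $\widetilde N$ and $\widetilde D$ of degree at most $r$ within $\eta$ of $N$ and $D$ on $I^*$.

Markov's polynomial inequality states that $\sup_{I^*}|\widetilde D'|\le2r^2|I^*|^{-1}\sup_{I^*}|\widetilde D|$. Hence $|\widetilde D-1|\le1/16+17/128<1/4$ on $I$. It follows that, on $I$,

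$$\Big|\frac ND-\frac{\widetilde N}{\widetilde D}\Big|\le\frac{2\eta}{\widetilde D}\le3\eta,\qquad\Big|\frac{\widetilde N}{\widetilde D}-\widetilde N\sum_{l=0}^{L-1}(1-\widetilde D)^l\Big|\le2\cdot4^{-L}.$$

Taking $L=\lceil\log_4(2n)\rceil$ proves (A.6).

The coefficient vectors of $(\pi_1,\ldots,\pi_n)$ span a space of dimension at most $Cr\ell$. In the next two steps, $\mathcal V$ is the sum of these spaces over a family of intervals covering $[-A\ell,A\ell]$.

**Step 3: smoothness $\nu\ge1$.** Let $\kappa=\nu$ in the first case of (6) and $\kappa=2\nu$ in the second, so that $n=m^{\kappa+3}$. Let $v_{ij}$ be the total variation measure of $\phi_{ij}^{(\nu+1)}$. By Taylor's formula, Step 2 applies with $r=\nu$ and

$$\eta_i(I)=|I^*|^\nu\sum\nolimits_jv_{ij}(I^*)/D_i(t_1).$$

Fix an integer $u$, and consider the dyadic intervals $I\subseteq[u,u+1]$ of length $\delta$. Their extensions $I^*$ overlap at most $16\nu^2+1$ times. Also, $v_{ij}(I^*)=0$ if $|Z_i-Z_j|>3e^u$. Therefore

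$$\sum_I\eta_i(I)\le C\delta^\nu\theta_i,\qquad\theta_i=\frac{\#\{j:|Z_i-Z_j|\le3e^u\}}{D_i(u)}.$$

Interchanging the sums over $i$ and $j$ and applying Lemma 1(a) gives $\sum_i\theta_i\le Cn$. For a regular design, we also have $\theta_i\le C_0\ell$.

Put $e_i(I)=\min\{1,16\eta_i(I)\}$. When $\kappa=\nu$, use $e_i(I)^2\le16\eta_i(I)$. When $\kappa=2\nu$, use $\sum_Ie_i(I)^2\le\{16\sum_I\eta_i(I)\}^2$. In both cases,

$$\sum_I\sum_ie_i(I)^2\le C\ell^2n\delta^\kappa=C\ell^2m^3(m\delta)^\kappa. \tag{A.7}$$

Start from the dyadic intervals whose length lies in $(1/(2m),1/m]$. Bisect an interval whenever $\sum_ie_i(I)^2>m^2$. By (A.7), at most $C\ell^2m(m\delta)^\kappa$ intervals of length $\delta$ are bisected in $[u,u+1]$. Since $\kappa\ge1$, the process stops. Summing over dyadic $\delta\le1/m$ and the $C\ell$ relevant values of $u$ shows that the number of final intervals is $\lesssim m$.

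By (A.6), the remainder on each final interval has norm at most $m+1$. Take $e_i=\max_Ie_i(I)+1/n$, with the maximum over the final intervals. Summing (A.7) in the same way gives $\sum_ie_i^4\le4\sum_ie_i^2\lesssim m^3$.

**Step 4: the Gaussian kernel.** Each $\phi_{ij}$ is entire and bounded by one on the strip $|\mathrm{Im}\,t|\le\pi/4$. By Cauchy's estimates, its Taylor polynomial of degree $r$ has error at most $3^{-r}$ within distance $1/4$ of a real centre. Take $r=\lceil3\ell\rceil$ and intervals of length $1/(64r^2)$. Then $\eta_i\le n^{-2}$, and the number of intervals is at most $C\ell^3$. By (A.6), the lemma holds with $m=1$ and $e_i=2/n$. ∎

Orthogonal projection onto $\mathcal V$ could concentrate a remainder on a few coordinates, which is harmful when only four moments exist. We use another linear map instead. Its construction resembles the repeated halving with leverage scores used in matrix approximation (Cohen et al., 2015).

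**Lemma 4** *Let $\mathcal V\subseteq\mathbb R^n$ have dimension at most $d$, where $d\ge1$. There are a matrix $\Lambda$ and a vector $e'$ such that $\Lambda v=v$ on $\mathcal V$, $\|\Lambda\|\lesssim1$, $\mathrm{rank}(\Lambda)\lesssim d$, $\|e'\|_4\lesssim d^{1/2}$, and*

$$|(\Lambda r)_i|\le e_i'(\|r\|\,\|r\|_\infty)^{1/2}\quad\text{for all }r\in\mathbb R^n\text{ and all }i.$$

*Proof.* Let $E_0=\{1,\ldots,n\}$. Given a nonempty $E_j$ of size $n_j$, let $\Pi_j$ be the orthogonal projection onto $\{v1_{E_j}:v\in\mathcal V\}$. Put $E_{j+1}=\{i\in E_j:(\Pi_j)_{ii}>2d/n_j\}$. Since $\mathrm{tr}(\Pi_j)\le d$, we have $n_{j+1}\le n_j/2$. So there are at most $C\ell$ stages.

For $i\in E_j\setminus E_{j+1}$, let row $i$ of $\Lambda$ be row $i$ of $\Pi_j$. Then $\Lambda v=v$ on $\mathcal V$. Each stage contributes at most $d$ to the rank and at most $\|r\|^2$ to $\|\Lambda r\|^2$. For such $i$, the row has squared norm $(\Pi_j)_{ii}\le2d/n_j$ and is supported on $E_j$. Thus

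$$|(\Lambda r)_i|\le(2d/n_j)^{1/2}\|r1_{E_j}\|\le(2d)^{1/2}n_j^{-1/4}(\|r\|\,\|r\|_\infty)^{1/2}.$$

Take $e_i'=(2d)^{1/2}n_j^{-1/4}$. Each stage contributes at most $4d^2$ to $\|e'\|_4^4$. ∎

**Lemma 5** *Let $\mathcal A$ be a nonrandom set of at most $n^C$ vectors $g$ with $\|g\|\le B$ and $|g_i|\le e_i$. Then $\max_{g\in\mathcal A}|g^{\mathrm T}\epsilon|\lesssim B+\|e\|_4$.*

*Proof.* This is a standard truncation argument. Assume $e\ne0$, fix $M\ge1$, and put $t=M\|e\|_4$ and $\epsilon_i'=\epsilon_iI(e_i|\epsilon_i|\le t)$. Then $\Pr(\epsilon'\ne\epsilon)\le C_0M^{-4}$, and $|\mathrm Eg^{\mathrm T}\epsilon'|\le C_0\|e\|_4^4/t^3\le C_0\|e\|_4$. The centred summands are bounded by $2t$ and have total variance at most $CB^2$. By Bernstein's inequality and a union bound, the maximum of the centred sums is at most $C(B\ell^{1/2}+t\ell)$ with probability tending to one. ∎

Let $\mathcal F=\{\mu,x_1,\ldots,x_p\}$. Let $\mathcal B$ be $p^{1/2}$ times the convex hull of $\{\pm(I-K_{(s)})f:s\in\mathcal S,\ f\in\mathcal F\}$.

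**Lemma 6** *Uniformly over $b\in\mathcal B$ and $H\in\{I\}\cup\{K_{(s)}:s\in\mathcal S\}$,*

$$|b^{\mathrm T}H\epsilon|\lesssim\tau^{1/2}\|b\|+\tau. \tag{A.8}$$

*By scaling, the same bound holds over $b\in C\ell\,\mathcal B$.*

*Proof.* Apply Lemma 3 to every block and every $f/(C_0\ell)$ with $f\in\mathcal F$. Let $\mathcal V$ be spanned by the resulting subspaces and by $\mathcal F$. Then $\dim\mathcal V\lesssim Jpm$. Take $\Lambda$ from Lemma 4, and let $\Pi$ project orthogonally onto its range. By (A.4), and by $\mathrm E\|\Pi\epsilon\|^2\le C\,\mathrm{rank}(\Pi)$ when $H=I$,

$$|(\Lambda b)^{\mathrm T}H\epsilon|\le\|\Lambda b\|\,\|\Pi H\epsilon\|\lesssim\tau^{1/2}\|b\|.$$

The vector $p^{-1/2}(I-\Lambda)b$ is a convex combination of vectors $g=\pm(I-\Lambda)(I-K_{(s)})f$. Since $I-\Lambda$ vanishes on $\mathcal V$, each $g$ equals $\mp(I-\Lambda)r$, where $r$ is $C_0\ell$ times a remainder from Lemma 3. In particular, $\|r\|\lesssim m$ and $\|r\|_\infty\lesssim1$. Hence $\|g\|\lesssim m$. By Lemmas 3 and 4, all the $g$ are dominated entrywise by one vector $\bar e$ with

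$$\|\bar e\|_4\lesssim(Jpm^3)^{1/4}+(Jpm)^{1/2}m^{1/2}\lesssim(Jp)^{1/2}m.$$

The vectors $H^{\mathrm T}g$ also have norm $\lesssim m$. They are dominated by the entrywise maximum of $\bar e$ and the $J$ vectors $\bar K^{\mathrm T}\bar e$. By Lemma 1(c) and the Schur test, $\|\bar K^{\mathrm T}\bar e\|_4\le C\ell\|\bar e\|_4$. So this maximum has $4$-norm $\lesssim J^{3/4}p^{1/2}m$.

Replacing $H$ and $K_{(s)}$ by net smoothers changes $g^{\mathrm T}H\epsilon$ by $o_p(1)$ uniformly, and leaves at most $n^C$ vectors. Lemma 5 gives $\sup|g^{\mathrm T}H\epsilon|\lesssim J^{3/4}p^{1/2}m$. Therefore $|\{(I-\Lambda)b\}^{\mathrm T}H\epsilon|\lesssim\tau$. ∎

### A.2 Proof of Theorem 1

As in Li (1987), we compare the criterion, the loss and the risk uniformly. We begin with the linear component. By (D.3), every coefficient vector $\beta$ satisfies

$$\|\beta\|_1\le\{p/(c_0n)\}^{1/2}\|\widetilde X_{(s)}\beta\|. \tag{A.9}$$

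If $u$ is a unit vector in the range of $\widetilde P_{(s)}$, then (A.9) shows that $n^{1/2}u\in C\mathcal B$. Lemma 6 gives $|u^{\mathrm T}H\epsilon|\lesssim\tau^{1/2}+\tau n^{-1/2}$. We use this bound when $\tau\le n$, and the bound $C\|\epsilon\|$ when $\tau>n$. In either case,

$$\sup\nolimits_s(\|\widetilde P_{(s)}\epsilon\|+\|G_{(s)}\epsilon\|)\lesssim\tau^{1/2}. \tag{A.10}$$

The entries of $\widetilde X_{(s)}$ are at most $2C_0\ell$ in absolute value, so those of $\widetilde P_{(s)}$ are $\lesssim p/n$. By Lemma 1(a),

$$|G_{(s),ii}|\lesssim p/n,\qquad\|G_{(s)}\|_F^2\le Cp,\qquad V(w)\le2R_n(w)+Cp. \tag{A.11}$$

Since $\epsilon^{\mathrm T}G_{(s)}\epsilon=(\widetilde P_{(s)}\epsilon)^{\mathrm T}G_{(s)}\epsilon$, it follows that $|Q\{G(w)\}|\lesssim\tau$.

Next let $b(w)=\{I-P(w)\}\mu$. We have $(I-P_{(s)})\mu=(I-K_{(s)})(\mu-X_{(s)}\beta_s)$, where $\widetilde X_{(s)}\beta_s=\widetilde P_{(s)}(I-K_{(s)})\mu$. By (A.9), $\|\beta_s\|_1\le C\ell p^{1/2}$. Thus $b(w)\in C\ell\,\mathcal B$, and Lemma 6 applies to it.

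Put $L^\circ(w)=\|K(w)\epsilon-b(w)\|^2$ and $R^\circ(w)=V(w)+\|b(w)\|^2$. By (A.2) and (A.8),

$$|L^\circ(w)-R^\circ(w)|\le|Q\{K(w)^{\mathrm T}K(w)\}|+2|b(w)^{\mathrm T}K(w)\epsilon|\lesssim\{\tau R^\circ(w)\}^{1/2}+\tau.$$

Treating $R^\circ(w)\ge\tau$ and $R^\circ(w)<\tau$ separately gives $|L^\circ(w)^{1/2}-R^\circ(w)^{1/2}|\lesssim\tau^{1/2}$. By (A.10), (A.11) and the triangle inequality, both $|L_n(w)^{1/2}-L^\circ(w)^{1/2}|$ and $|R_n(w)^{1/2}-R^\circ(w)^{1/2}|$ are $\lesssim\tau^{1/2}$. Hence

$$\sup_{w\in\mathcal W}|L_n(w)^{1/2}-R_n(w)^{1/2}|\lesssim\tau^{1/2}. \tag{A.12}$$

Expanding (4) and using the same bounds gives, uniformly in $w$,

$$|C_n(w)-\|\epsilon\|^2-L_n(w)|=2|b(w)^{\mathrm T}\epsilon-Q\{P(w)\}|\lesssim\{\tau R_n(w)\}^{1/2}+\tau. \tag{A.13}$$

Choose $C_q$ at least twice every logarithmic exponent in these bounds and in (A.15) below. Put $\delta_n=(\tau\ell^{C_q}/\xi_n)^{1/2}$, which tends to zero by (D.4). Then (A.12) and (A.13) yield

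$$\sup_{w\in\mathcal W}\Big|\frac{L_n(w)}{R_n(w)}-1\Big|=O_p(\delta_n),\qquad\sup_{w\in\mathcal W}\frac{|C_n(w)-\|\epsilon\|^2-L_n(w)|}{L_n(w)}=O_p(\delta_n). \tag{A.14}$$

These bounds are uniform over $\mathcal W$, so they hold on any data-dependent subset. The definition of $\widehat w$ gives

$$\{1-O_p(\delta_n)\}L_n(\widehat w)\le\{1+O_p(\delta_n)\}\inf_{\mathcal W^*}L_n+1.$$

Since $1/\inf_{\mathcal W}L_n=O_p(1/\xi_n)=O_p(\delta_n)$, we obtain (7). ∎

### A.3 Proofs of Theorem 2 and Corollary 1

For any vector $\widetilde\mu$, put $d=\widetilde\mu-\mu$. Then

$$\tfrac12\{\widehat C_n(w;\widetilde\mu)-C_n(w)\}=Q\{\mathrm{diag}\,P(w)\}-2\sum_iP_{ii}(w)\epsilon_id_i+\sum_iP_{ii}(w)d_i^2.$$

By (A.2), (A.3) and (A.11),

$$\begin{gathered}|Q\{\mathrm{diag}\,P(w)\}|\lesssim\{\tau R_n(w)\}^{1/2}+\tau,\qquad\max_i|P_{ii}(w)|\lesssim\rho_n,\\ \sum_iP_{ii}(w)^2\epsilon_i^2\lesssim J\rho_n\{R_n(w)+p\}.\end{gathered} \tag{A.15}$$

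Put $\varrho_n=J\rho_n\ell^{C_q}$. The Cauchy–Schwarz inequality, (D.4) and (A.14) give

$$|\widehat C_n(w;\widetilde\mu)-\|\epsilon\|^2-L_n(w)|\le o_p(1)L_n(w)+O_p(1)\big[\{\varrho_nL_n(w)\}^{1/2}\|d\|+\varrho_n\|d\|^2\big]. \tag{A.16}$$

This holds simultaneously for all $w\in\mathcal W$ and all $\widetilde\mu\in\mathbb R^n$. In particular, the pilot may depend on the data.

In part (a), $\varrho_n\|d\|^2=o_p(\inf_{\mathcal W}L_n)$. The right side of (A.16) is then $o_p(1)L_n(w)$ uniformly, and (9) follows as in A.2.

In part (b), $\varrho_n\to0$. So the right side of (A.16) is at most $\zeta_n\{L_n(w)+\|d\|^2\}$ for some $\zeta_n=o_p(1)$. Put $L^*=\inf_{\mathcal W^*}L_n$ and $\lambda_t=\|\widetilde\mu^{(t)}-\mu\|^2$. The definition of $\widetilde w^{(t)}$ gives

$$(1-\zeta_n)\lambda_t\le(1+\zeta_n)L^*+2\zeta_n\lambda_{t-1}+1.$$

When $\zeta_n\le1/50$, the factor $2\zeta_n/(1-\zeta_n)$ is below $e^{-3}$. Hence, for all $t\ge\ell$,

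$$L_n(\widetilde w^{(t)})=\lambda_t\le\frac{(1+\zeta_n)L^*+1}{1-3\zeta_n}+n^{-3}\lambda_0.$$

Since $\lambda_0=O_p(n^2)$ and $L^*\to\infty$ in probability, (9) follows.

For Corollary 1, there are at most $CJ\ell$ classes, so $\sum_aw_a^2T_a\ge\inf_s\mathrm{tr}(K_{(s)})/(CJ\ell)$. By (A.1) and (A.11), $n^\delta\tau\lesssim\xi_n+p$. Since $p\le\tau$, Condition (D.4) follows. ∎

### A.4 Proof of Theorem 3

We embed a hypercube of means that no estimator can resolve, as in the lower bounds for aggregation of Tsybakov (2003). The work lies in realizing this hypercube with actual PLM fits whose oracle loss is small.

In this proof, $m\to\infty$ is an integer and $\vartheta\in(0,1/2)$ is a constant chosen last. The constants $c$, $C$, $c_1$, $c_2$, $C_2$ and $C_3$ depend only on $\nu$.

**Step 1: the design.** Put $\psi(t)=k(e^{-t})$. This function is nondecreasing and vanishes for $t\le0$. On $(0,1]$ it is at most $1-c$, and it equals $t^\nu$ times a function that is smooth and positive on $[0,1]$. Let $\Delta=c_1/m$, with $c_1\le1/2$ small. We distinguish two cases.

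- Case I, $\kappa=\nu$: put $\lambda=\lceil3/\psi(\Delta)\rceil\asymp m^\nu$ and $B^2=M$.
- Case II, $\kappa=2\nu>0$: put $\lambda=2$ and $B^2=M\Delta^{2\nu}$.

In both cases, $M$ is the least multiple of four for which $B\ge m/\vartheta$.

Let $h_0=1/(20m)$. Form $2m$ groups, indexed by $(j,\pm)$ with $1\le j\le m$, and place them on the line at spacing $10h_0$. Group $(j,\pm)$ has a light site with $M$ observations. At distance $h_0e^{j\Delta}$ to its right, it has a heavy site with $\lambda M$ observations. These locations form the first block. For fixed $\vartheta$,

$$n=2m(1+\lambda)M\asymp m^{\kappa+3}.$$

Choose $v,v'\in\{\pm1\}^n$ so that each of the four sign pairs occupies a quarter of every site. The second block is $v$.

For $t\in[0,1]$, let $K_t$ be the smoother of the first block with bandwidth $h_0e^t$. It does not connect different groups. With $v$ as the linear covariate, the PLM matrix is $P_t=K_t+vv^{\mathrm T}/n$.

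Call a vector *odd* if it is constant on sites and changes sign between the groups $(j,+)$ and $(j,-)$. On odd vectors, $P_t=K_t$. On group $(j,\pm)$, let $f$ equal $0$ at the light site and $\pm1$ at the heavy site, and let $g$ equal $\pm1$ at both. Then $K_tg=g$.

The odd vector $u_t=(K_t-I)f$ equals $\pm F(t-j\Delta)$ at the light site and $\mp\widetilde F(t-j\Delta)$ at the heavy site, where

$$F=\frac{\lambda\psi}{1+\lambda\psi},\qquad\widetilde F=\frac{\psi}{\lambda+\psi}.$$

For arguments at most one, $F-\lambda\widetilde F=F(\lambda-1)(1-\psi)/(\lambda+\psi)\ge cF$. It follows that

$$g^{\mathrm T}u_t\ge c\|u_t\|_1,\qquad f^{\mathrm T}u_t\le0,\qquad\|u_t\|_\infty\le1. \tag{A.17}$$

**Step 2: well-separated directions.** We construct finitely supported signed measures $\chi_1,\ldots,\chi_m$ on $[0,1]$, each with total mass zero and total variation one. They will be such that the matrix $\Theta$ with columns $B^{-1}\int u_t\,d\chi_l(t)$ satisfies

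$$c_2\|z\|\le\|\Theta z\|\le C_2\|z\|\quad\text{for all }z\in\mathbb R^m. \tag{A.18}$$

Put $\Phi_{jl}=\int F(t-j\Delta)\,d\chi_l(t)$, and define $\widetilde\Phi$ from $\widetilde F$ in the same way. Then

$$\|\Theta z\|^2=2MB^{-2}(\|\Phi z\|^2+\lambda\|\widetilde\Phi z\|^2).$$

In Case I, take $\chi_l=(\delta_{(l+1)\Delta}-\delta_{l\Delta})/2$, where $\delta_t$ is a point mass. The matrix $2\Phi$ is nonnegative, has row and column sums at most one, and has diagonal entries $F(\Delta)\ge3/4$. Its singular values therefore lie in $[1/2,1]$. The matrix $2\widetilde\Phi$ is nonnegative with row and column sums at most $1/\lambda$. This gives (A.18).

In Case II, put $\eta=\Delta/(\nu+1)$ and

$$\chi_l=2^{-\nu-1}\sum_{i=0}^{\nu+1}(-1)^i\binom{\nu+1}{i}\delta_{l\Delta+(1-i)\eta}.$$

Then $\Phi_{ll}=2^{-\nu-1}F(\eta)\asymp\Delta^\nu$, and $\Phi_{jl}=0$ for $j>l$. For $j<l$, the entry is a difference of order $\nu+1$ taken inside $(0,1]$, so $|\Phi_{jl}|\le C\Delta^{\nu+1}$. The constants here do not depend on $c_1$. The off-diagonal part thus has norm at most $Cc_1\Delta^\nu$, which is below half the diagonal entry when $c_1$ is small. The same upper bounds hold for $\widetilde\Phi$, and (A.18) follows.

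**Step 3: cancelling the bias.** Let $\pi=m^{-1}\sum_l|\chi_l|$, which is a probability measure. Put $\bar u=\int u_t\,d\pi(t)$ and $\vartheta'=\vartheta/(1-\vartheta)$. The vector $\bar u$ is nonzero and also satisfies (A.17). Define

$$\alpha=\frac{\vartheta'\|\bar u\|^2-f^{\mathrm T}\bar u}{g^{\mathrm T}\bar u}\in[0,C],\qquad\mu_0=f+\alpha g,\qquad x=\mu_0-\vartheta'\bar u.$$

The choice of $\alpha$ gives $x^{\mathrm T}(\mu_0-x)=0$. The vector $x$ is odd and bounded, and $|x_i|\ge1$ at heavy sites. Hence $\|x\|^2\ge n/2$.

Add the candidate with block $v$, bandwidth $h_0$ and linear covariate $x$. Its kernel smoother is the orthogonal projection onto the span of $1$ and $v$, which annihilates odd vectors. Its PLM matrix $P_*$ is therefore the orthogonal projection onto the span of $1$, $v$ and $x$. In particular, $P_*\mu_0=x$. The candidate set consists of $P_*$ and the $P_t$ with $t$ in the support of $\pi$.

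Put $\gamma=\min\{1,1/(4C_2)\}$. For $\omega\in\{\pm1\}^m$, the measure

$$\pi_\omega=\pi+\gamma(\vartheta B)^{-1}\sum\nolimits_l\omega_l\chi_l$$

is a probability measure, because $\gamma/(\vartheta B)\le1/m$. Let $w_\omega$ put weights $\vartheta\pi_\omega$ on the $P_t$ and weight $1-\vartheta$ on $P_*$. With $\theta_\omega=\gamma\Theta\omega$,

$$P(w_\omega)\mu_0=\vartheta(\mu_0+\bar u)+\theta_\omega+(1-\vartheta)x=\mu_0+\theta_\omega. \tag{A.19}$$

**Step 4: the means and their oracle loss.** Define

$$\mu_\omega=\mu_0+\theta_\omega+\vartheta(m/n)^{1/2}v',\qquad\mathcal M_n=\{\mu_\omega:\|P_*\theta_\omega\|^2\le\vartheta^2m\}.$$

The average of $\|P_*\theta_\omega\|^2$ over $\omega$ is $\gamma^2\|P_*\Theta\|_F^2\le3C_2^2$. So, for large $m$, at least half of the sign vectors give members of $\mathcal M_n$.

The means are bounded, since $\theta_\omega=\vartheta\int u_t\,d(\pi_\omega-\pi)$. The matrices $\widetilde X_{(s)}$ equal $v$ or $x$, and $\rho_n\le2/M$. Thus (D.1)–(D.3) and (D.5) hold, with $A=1$. If $\kappa=2\nu$, then $\lambda$ is bounded. In that case, the count and the kernel sum in (5) are both of order $M\min(1+h/h_0,m)$ for the first block, and of order $n$ for the second. So the design is regular.

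Every candidate satisfies $v'^{\mathrm T}P_{(s)}=0$. The component of the bias along $v'$ then gives $\xi_n\ge\vartheta^2m$.

For the upper bound, (A.19) gives

$$P(w_\omega)\mu_\omega-\mu_\omega=P(w_\omega)\theta_\omega-\vartheta(m/n)^{1/2}v'.$$

For $\mu_\omega\in\mathcal M_n$, the norm of this vector is at most $C\vartheta\|\theta_\omega\|+2\vartheta m^{1/2}\le C\vartheta m^{1/2}$. There are $4m$ sites, so $\|K_t\|_F^2\le\mathrm{tr}(K_t)\le4m$. Hence $\|P(w_\omega)\|_F^2\le C\vartheta^2m$ for large $m$. It follows that

$$\vartheta^2m\le\xi_n\le R_n(w_\omega)\le C\vartheta^2m,$$

which proves (a). The variance of $\|P(w_\omega)\epsilon\|^2$ is also at most $C\vartheta^2m$. By Chebyshev's inequality, uniformly over $\mathcal M_n$,

$$\Pr\Big\{\inf_{w\in\mathcal W}L_n(w)\le C_3\vartheta^2m\Big\}\to1. \tag{A.20}$$

**Step 5: the loss of an arbitrary estimator.** Let $E_\omega=\{\|\breve\mu-\mu_\omega\|^2<c_2^2\gamma^2m/4\}$. If $E_\omega$ and $E_{\omega'}$ both occur, then (A.18) shows that $\omega$ and $\omega'$ differ in fewer than $m/4$ coordinates. By Hoeffding's inequality, at most $2^me^{-m/8}$ of these events can occur together.

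Let $\Pr_\omega$ be the law of $y$ with mean $\mu_\omega$. Let $\Pr_0$ be its law with mean $\mu_\omega-\theta_\omega$, which does not depend on $\omega$. Under $\Pr_0$, the likelihood ratio has second moment $\exp(\|\theta_\omega\|^2)\le e^{m/16}$. By the Cauchy–Schwarz and Jensen inequalities,

$$2^{-m}\sum_\omega\Pr\nolimits_\omega(E_\omega)\le e^{m/32}\Big\{2^{-m}\sum_\omega\Pr\nolimits_0(E_\omega)\Big\}^{1/2}\le e^{-m/32}.$$

Hence some $\mu_\omega\in\mathcal M_n$ has $\Pr_\omega(E_\omega)\le2e^{-m/32}$. Finally, choose $\vartheta$ so small that $\Gamma C_3\vartheta^2\le c_2^2\gamma^2/4$. Together with (A.20), this proves (10). ∎
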